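# Transformers Need Linear Dimension to Learn Every 3-Parity in One Step from Flat Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-head Transformer with $\mathrm{polylog}(d)$ trainable parameters can learn a sparse XOR of $d$ bits in one gradient step (Han and Ghoshdastidar, 2025). The extension to parities of $k\ge3$ bits was left open. We study the $k$-head version of this model, allowing arbitrary positional embeddings and learning rates, and show that XOR is exceptional. From nearly uniform attention, embedding dimension $O(\log d)$ suffices to learn every XOR in one step. Learning every 3-parity requires dimension greater than $d/4$, and dimension $d$ suffices. The same linear bound holds for every fixed $k\ge3$ at the initialization scale used for XOR.

We then locate the limits of this obstruction, using embeddings under which one gradient step sorts the hidden support. Giving up the supports that meet two designated positions reduces the dimension to $O(k^2\log^3d)$. This yields one-step learning of $k$-parity with failure probability at most $2k/d$, which our lower bound shows to be nearly optimal. For every sufficiently large fixed $k$, the dimension needed to learn all supports drops from polynomial to polylogarithmic once the initial attention may deviate from uniform by $2^{-k}$, up to factors polynomial in $k$.

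## 1 Introduction

In the sparse parity problem, a learner sees $\mathbf x\in\{\pm1\}^d$ with label $y=\prod_{i\in S}x_i$ and must find the hidden support $S$ of size $k$. Under uniform inputs, no proper subset of the relevant bits reveals anything about the label. This makes the problem a common test of feature learning. Feed-forward networks provably solve it in several settings (Daniely and Malach, 2020; Barak et al., 2022; Glasgow, 2024), but a dense first layer already has $\Omega(d)$ trainable weights.

Attention can avoid this cost because one query is shared by all positions. Han and Ghoshdastidar (2025) prove this for $k=2$. With random positional embeddings of dimension $m=\log^4d$, two heads find the two relevant bits after one population gradient step, with probability $1-m^{-C}$. Both heads start from almost uniform attention. Their queries are opposite, and this small asymmetry sends them to different bits. The authors leave general $k$ open and identify head specialization as the difficulty.

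We ask how far this one-step guarantee can be pushed when the embeddings, the initial queries and the learning rate may all be optimized. Call an initialization *$\varepsilon$-flat* if every attention weight lies in $[(1-\varepsilon)/d,(1+\varepsilon)/d]$. The initialization used for XOR is $O(\sqrt{\log d/m})$-flat with high probability.

**Theorem 1 (Main Result, Informal Version of Theorem 2).** *A three-head Transformer that learns every 3-parity in one gradient step from a sufficiently flat initialization has $m>d/4$. For every fixed $k\ge3$, learning every $k$-parity requires $m=d^{\Omega(1)}$ when $\varepsilon\le ck^{-2}2^{-k}$. For large $k$ this scale is sharp up to factors polynomial in $k$: at $\varepsilon=k^42^{-k}$, dimension $O(k^4\log^3d)$ suffices.*

Four further conclusions accompany this theorem. First, the linear bound is tight and has no counterpart for XOR (Section 3.1). Second, two spare positions remove it. This extends the one-step guarantee to every $k$, with a nearly optimal failure probability (Section 3.2). Third, independent spherical embeddings with unit queries cannot provide such an extension (Section 3.3). Finally, the dimension of our constructions is within one logarithmic factor of optimal for initializations of their kind (Section 3.4).

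## 2 Preliminaries

Section 2.1 describes the model, and Section 2.2 defines success and failure. Throughout, $k\ge2$ and $d\ge10k^2$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$.

### 2.1 Model Architecture

Position $i\in[d]$ has a frozen embedding $\mathbf v_i\in\mathbb R^m$, and head $h\in[k]$ has a trainable query $\boldsymbol\theta_h\in\mathbb R^m$. The attention weights and the output are

$$
\gamma_i^h=\frac{\exp\langle\mathbf v_i,\boldsymbol\theta_h\rangle}{\sum_j\exp\langle\mathbf v_j,\boldsymbol\theta_h\rangle},
\qquad
f(\mathbf x)=\prod_{h=1}^k\Big(\sum_{i=1}^d\gamma_i^hx_i\Big).
$$

There are $km$ trainable parameters. For $k=2$ this is the model of Han and Ghoshdastidar (2025), and for $k=3$ it is the fixed-output model in their experiments. We drop the minus sign that they place on both the label and the output.

### 2.2 Training and Initialization

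Let $\ell(\mathbf x)=(\prod_{i\in S}x_i-f(\mathbf x))^2$ and $\mathcal L_S=\mathbb E\,\ell(\mathbf x)$, with $\mathbf x$ uniform. Training is one simultaneous update

$$
\boldsymbol\theta_h\leftarrow\boldsymbol\theta_h-\eta\nabla_{\boldsymbol\theta_h}\mathcal L_S .
$$

A *design* is a choice of embeddings and initial queries, made without knowledge of $S$. We write its initial weights as $\gamma_i^h=(1+\zeta_i^h)/d$, so that $\sum_i\zeta_i^h=0$. The design is $\varepsilon$-flat if all $|\zeta_i^h|\le\varepsilon$.

A design **misses** $S$ if $\mathcal L_S>1/16$ after the update, for every $\eta>0$. It **exactly learns** $S$ if $\max_{\mathbf x}\ell(\mathbf x)$ after the update tends to zero as $\eta\to\infty$. Our lower bounds use the first notion, so they allow the learning rate to depend on $S$. Our constructions achieve the second.

## 3 Main Result and Discussions

**Theorem 2 (An Initialization Threshold for One-Step Parity Learning).** *There are constants $c,C,k_0$ for which the following hold.*

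*(i) Let $k\ge3$, $m\le d/4$ and $0<\varepsilon\le ck^{-2}2^{-k}$. Suppose that*

$$
N:=\lceil50\,\varepsilon\sqrt m\,\rceil^{\,k-1}\le d/6 .
$$

*Then every $\varepsilon$-flat design of dimension $m$ misses at least a fraction $\dfrac{k-2}{20Nd}$ of the supports.*

*(ii) Let $k\ge k_0$ and $d\ge Ck^2$. Then some $k^42^{-k}$-flat design of dimension $m\le Ck^4\log^3d$ exactly learns every support.*

We discuss the consequences before turning to the proof in Section 4.

### 3.1 The Linear Bottleneck Returns at Three Bits

Fix $k\ge3$, let $d$ be large, and suppose that an $\varepsilon$-flat design with $\varepsilon\le ck^{-2}2^{-k}$ misses no support. Theorem 2(i) gives three bounds.

- If $k=3$, then $m>d/4$, since for small $c$ the condition on $N$ follows from $m\le d/4$.
- If also $\varepsilon=O(\sqrt{\log d/m})$, as in the XOR initialization, then $N=\mathrm{polylog}(d)$. Again $m>d/4$.
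- In every case, $m=\Omega(d^{2/(k-1)})$.

The next result shows that the linear bound is tight and that it needs $k\ge3$.

**Proposition 3 (Learning All Supports from Arbitrarily Flat Attention, complete proof in Appendix E).** *For every $\varepsilon>0$, some $\varepsilon$-flat design with unit embeddings exactly learns every support, with (a) $m=O(\log d)$ if $k=2$, and (b) $m=d$ for any $k$.*

XOR benefits from a cancellation. For centered embeddings and uniform attention, every head moves along $\sum_{i\in S}\mathbf v_i$. If $S=\{1,2\}$ and the embeddings are unit vectors, both relevant positions have inner product $1+\langle\mathbf v_1,\mathbf v_2\rangle$ with this direction. An arbitrarily small asymmetry can therefore separate the heads. A third bit shifts the comparison by $\langle\mathbf v_1-\mathbf v_2,\mathbf v_3\rangle$ for all heads at once, and in low dimension this term cannot always be small.

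### 3.2 Two Spare Positions Restore Polylogarithmic Dimension

**Theorem 4 (One Gradient Step Sorts the Support, complete proof in Appendix D).** *For every $k\ge2$ and $\varepsilon>0$, some $\varepsilon$-flat design of dimension $m\le Ck^2\log^3d$ exactly learns every support $S\subseteq[d-2]$. Head $h$ selects the $h$-th smallest element of $S$.*

Thus, for 3-parity, appending two irrelevant random bits reduces the required dimension from $\Theta(d)$ to $O(\log^3d)$.

Without padding, we can assign the embeddings to positions in random order. Every fixed support is then learned with probability at least $1-2k/d$. Relative to the known XOR theorem, this covers all $k$, replaces $\log^4d$ by $\log^3d$, and reduces the failure probability from $1/\mathrm{polylog}(d)$ to $O(1/d)$ for fixed $k$.

Theorem 2(i) applies to random designs by averaging. For fixed $k\ge3$, polylogarithmic $m$ and $\varepsilon\le ck^{-2}2^{-k}$, it shows that this failure probability is optimal up to a polylogarithmic factor. If also $\varepsilon\le1/(50\sqrt m)$, then $N=1$, and the optimal failure probability is $\Theta(k/d)$ throughout $Ck^2\log^3d\le m\le d/4$.

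### 3.3 Independent Spherical Embeddings Fail Beyond XOR

Theorem 4 uses strongly correlated embeddings, with $\|\mathbf v_i-\mathbf v_j\|^2\approx|i-j|$ on $[d-2]$. Merely replacing the two opposite queries by a better arrangement of unit vectors would not work.

**Proposition 5 (Constant Failure Probability on the Sphere, complete proof in Appendix F).** *Fix $k\ge3$, let $d$ be large, and let $\log^4d\le m\le d$. Draw the embeddings independently and uniformly from $\mathbb S^{m-1}$, and choose any unit queries independently of them. Then each support is missed with probability at least $c_k$.*

### 3.4 Sorting Need Not Be Cheap, but Is Nearly Optimal

In both Theorem 2(ii) and Theorem 4, every head starts with constant attention on a common set of $\Omega(d/k^2)$ positions. Any successful design of this kind must sort the supports within some polynomially large set, which costs dimension.

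**Proposition 6 (A Squared-Logarithmic Lower Bound, complete proof in Appendix G).** *Let $k\ge4$. Suppose that each head's initial weights are constant on $I\subseteq[d]$, and that no support inside $I$ is missed. Then $m\ge c_k\log^2|I|$. Flatness is not required.*

## 4 Proof of Main Theorem

We first express the gradient as a signal from the support minus a background term. We then show that separating two positions with similar initial weights forces their difference to be nearly orthogonal to all other differences.

Define the *profile* of position $i$ by

$$
\mathbf g_i=\big(\log(\gamma_i^h/\gamma_i^k)\big)_{h<k}\in\mathbb R^{k-1}.
$$

**Lemma 7 (Signal and Background, complete proof in Appendix B).** *For every design, $-\nabla_{\boldsymbol\theta_h}\mathcal L_S=2Z_S\mathbf w_S^h$. Here $Z_S>0$ is the permanent of $(\gamma_i^h)_{h\in[k],i\in S}$, and*

$$
\mathbf w_S^h=\sum_{i\in S}P_i^h\mathbf v_i-\sum_{j=1}^dB_j^h\mathbf v_j,
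\qquad \sum_{i\in S}P_i^h=\sum_jB_j^h=1. \tag{1}
$$

*The coefficients $B_j^h$ depend on $S$ only through $Z_S$. For $l,l'\in S$,*

$$
|P_l^h-P_{l'}^h|\le2\|\mathbf g_l-\mathbf g_{l'}\|_\infty\max_iP_i^h. \tag{2}
$$

*If the design is $\varepsilon$-flat with $\varepsilon\le1/(10k)$, then, with absolute implied constants,*

$$
P_i^h=\frac1k+\frac{\tilde\zeta_i^h}{k-1}+O(k\varepsilon^2), \tag{3}
$$

$$
dB_j^h=1+(1-\lambda)\zeta_j^h+2\lambda\sum_{h'}\zeta_j^{h'}+O(k^22^k\varepsilon^2). \tag{4}
$$

*In (3), $\tilde\zeta$ is the array $(\zeta_i^h)_{h\in[k],i\in S}$ with its rows and columns centered. The number $\lambda=\lambda(k,d)>0$ satisfies $\lambda=\Theta(2^kk^{-3/2})$ and $|1-\lambda|\ge1/8$, with $\lambda\le1/2$ when $k=2$.*

We call $\langle\mathbf v_j,\mathbf w_S^h\rangle$ the *score* of position $j$ for head $h$. The update adds $2\eta Z_S$ times this score to the corresponding logit.

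**Lemma 8 (Learning Requires Specialization).** *Suppose that each head's initial weights on $S$ have ratios below 3. If $S$ is not missed, then each element of $S$ is, for some head, the unique highest-scoring element of $S$. Conversely, if the heads have unique highest-scoring positions in $[d]$ that together form $S$, then $S$ is exactly learned.*

*Proof.* Suppose that the updated loss is at most $1/16$. Then $\mathbb E[yf]\ge3/4$. This correlation is the probability that independent draws from the $k$ updated attention distributions form $S$.

Fix a head and condition on all other draws. At most one position completes $S$, so the head has weight at least $3/4$ on some element of $S$. Two heads cannot share this element, since they would collide with probability at least $9/16$. Each head's element now outweighs any other by a factor of at least 3, so it has the strictly highest score in $S$.

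For the converse, each head's attention converges to its highest-scoring position $s_h$. Moreover, $|f-y|\le2\sum_h(1-\gamma_{s_h}^h)$ on every input. ∎

We now work under the assumptions of Theorem 2(i). Translating all embeddings changes neither the attention nor (1), so assume $\sum_j\mathbf v_j=0$. If $c$ is small enough, (3) and (4) give

$$
|kP_i^h-1|\le\alpha,\qquad |dB_j^h-1|\le\alpha,\qquad \alpha:=\frac1{100k}. \tag{5}
$$

Put $\rho=1/(10\sqrt m)$, which is at least $1/d$. Call a pair $\{l,l'\}$ *good* if $\|\mathbf g_l-\mathbf g_{l'}\|_\infty\le\rho$ and fewer than $\binom{d-4}{k-3}$ missed supports contain it.

**Lemma 9 (Good Pairs Are Nearly Orthogonal to All Other Differences).** *Let $\{l,l'\}$ be good and put $\mathbf u=\mathbf v_l-\mathbf v_{l'}$. Then $\mathbf u\ne0$, and*

$$
|\langle\mathbf u,\mathbf v_i-\mathbf v_j\rangle|\le5\rho\|\mathbf u\|^2
\qquad\text{for all }i,j\notin\{l,l'\}.
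$$

*Proof.* Write $a_j=\langle\mathbf u,\mathbf v_j\rangle$, $\mu=(a_l+a_{l'})/2$ and $A=\max_{j\ne l,l'}|a_j|$. Then $\sum_ja_j=0$ and $a_l-a_{l'}=\|\mathbf u\|^2$. For $S=\{l,l'\}\cup R$,

$$
k\langle\mathbf u,\mathbf w_S^h\rangle
=k(P_l^h+P_{l'}^h)\mu+\frac k2(P_l^h-P_{l'}^h)\|\mathbf u\|^2
+\sum_{i\in R}kP_i^ha_i-k\sum_j\Big(B_j^h-\frac1d\Big)a_j .
$$

By (2) and (5), the second term has magnitude at most $(1+\alpha)\rho\|\mathbf u\|^2$. The last has magnitude at most $k\alpha\big(A+(2|\mu|+\|\mathbf u\|^2)/d\big)$. Applying (5) to the other two terms gives, for every head,

$$
\Big|k\langle\mathbf u,\mathbf w_S^h\rangle-2\mu-\sum_{i\in R}a_i\Big|
\le E:=\frac A{50}+\frac{3|\mu|}{100k}+2\rho\|\mathbf u\|^2 .
$$

If $S$ is not missed, Lemma 8 shows that $\langle\mathbf u,\mathbf w_S^h\rangle$ is positive for one head and negative for another. In that case $\mathbf u\ne0$ and

$$
\Big|2\mu+\sum_{i\in R}a_i\Big|\le E. \tag{6}
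$$

Fix distinct $i,j\notin\{l,l'\}$. There are $\binom{d-4}{k-3}$ sets $R'$ of size $k-3$ avoiding $l,l',i,j$. Since the pair is good, there is one for which neither $\{l,l',i\}\cup R'$ nor $\{l,l',j\}\cup R'$ is missed. Comparing the two instances of (6) gives

$$
|a_i-a_j|\le2E .
$$

It remains to bound $E$. The average of $a_j$ outside the pair is $-2\mu/(d-2)$, so $A\le2E+2|\mu|/(d-2)$. Also, (6) gives $2|\mu|\le E+(k-2)A$. As $d\ge10k^2$, these inequalities imply $|\mu|\le2kE$ and $A\le3E$. Substituting into the definition of $E$ yields

$$
E\le0.12E+2\rho\|\mathbf u\|^2 .
$$

Hence $2E\le5\rho\|\mathbf u\|^2$. ∎

**Proof of Theorem 2(i).** Take a maximal family of disjoint good pairs, and let $n$ be its size. For any two of their differences $\mathbf u,\mathbf u'$, Lemma 9 applies in both directions:

$$
|\langle\mathbf u,\mathbf u'\rangle|\le5\rho\min(\|\mathbf u\|^2,\|\mathbf u'\|^2)\le5\rho\|\mathbf u\|\|\mathbf u'\| .
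$$

The Gram matrix $G$ of the normalized differences has rank at most $m$. Therefore

$$
n^2=(\operatorname{tr}G)^2\le m\|G\|_F^2\le m(n+25\rho^2n^2)=mn+n^2/4 .
$$

Thus $n\le4m/3\le d/3$. The family leaves $n'\ge d/3$ positions uncovered, and no two of these form a good pair.

All profiles lie in a cube of side $5\varepsilon$, which can be divided into $N$ cubes of side at most $\rho$. Since $n'\ge2N$, the number of uncovered pairs that share a cube is at least

$$
\frac{n'^2}{2N}-\frac{n'}2\ge\frac{d^2}{36N}.
$$

None of these pairs is good, so each lies in at least $\binom{d-4}{k-3}$ missed supports. A support contains $\binom k2$ pairs. The fraction missed is therefore at least

$$
\frac{d^2}{36N}\cdot\frac{\binom{d-4}{k-3}}{\binom k2\binom dk}
=\frac{d^2}{36N}\cdot\frac{2(k-2)(d-k)}{d(d-1)(d-2)(d-3)}
\ge\frac{k-2}{20Nd}. \qquad∎
$$

This argument needs the backgrounds $B^h$ to be nearly uniform. Equation (4) shows that the loss amplifies initial deviations by roughly $2^k$. Above that scale, we can prescribe substantially different backgrounds for the heads while keeping $P_i^h\approx1/k$. Appendix C uses this freedom to assign a different quantile of $S$ to each head, which proves Theorem 2(ii).

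## 5 Conclusion

One-step learning of XOR benefits from an exact tie between the two relevant positions. With three bits, maintaining enough near-ties from flat attention requires linear dimension. Embeddings that encode order avoid this cost, given either two spare positions or, for large $k$, an initial deviation of about $2^{-k}$.

**Limitations and Future Work.** All results concern one population gradient step with the product output and squared loss. They do not rule out the multi-step convergence that Han and Ghoshdastidar (2025) observe for 3-parity. Our sorting embeddings are designed for the task and have unequal norms, with especially large norms at the spare positions.

Three questions remain open here:

- For $k\ge4$, can the bound $d^{2/(k-1)}$ be made linear throughout the range of Theorem 2(i)?
- Does Theorem 2(ii) have an analogue with bounded initial logits for $3\le k<k_0$?
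- Can the gap between $\log^2d$ and $\log^3d$ in Section 3.4 be closed?

## Appendix A. Helper Lemmas

**Lemma 10 (A Low-Dimensional Embedding of Order).** *For $T\ge2$ and $0<\nu<1$, there are vectors $\boldsymbol\phi_1=0,\boldsymbol\phi_2,\dots,\boldsymbol\phi_T$ of dimension $O(\nu^{-2}\log^3T)$ such that*

$$
\big|\langle\boldsymbol\phi_{t+1}-\boldsymbol\phi_t,\boldsymbol\phi_s\rangle-\mathbf 1[s>t]\big|\le\nu
\qquad(t<T,\ s\le T).
$$

*Proof.* Enlarge $T$ to $2^n$. Let $\Pi_0$ project $\mathbb R^T$ onto the constants. For $1\le a\le n$, let $\Pi_a$ project onto the span of the Haar vectors with support length $2^a$. These orthogonal projections sum to the identity.

Let $\mathbf 1_{<s}$ be the indicator of $\{1,\dots,s-1\}$. At each level $a\ge1$, it has at most one nonzero Haar coefficient, of magnitude at most $2^{a/2}$, while $\|\Pi_a\mathbf e_t\|=2^{-a/2}$. Hence

$$
\|\Pi_a\mathbf e_t\|\,\|\Pi_a\mathbf 1_{<s}\|\le1 .
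$$

The same bound holds for $a=0$.

Let $\Phi$ have rows $r^{-1/2}\boldsymbol\xi_{a,b}^\top\Pi_a$, for $0\le a\le n$ and $1\le b\le r$, where the $\boldsymbol\xi_{a,b}$ are independent standard Gaussian vectors. Set $\boldsymbol\phi_s=\Phi\mathbf 1_{<s}$. The inner product in the statement equals

$$
\frac1r\sum_{a,b}\langle\boldsymbol\xi_{a,b},\Pi_a\mathbf e_t\rangle\langle\boldsymbol\xi_{a,b},\Pi_a\mathbf 1_{<s}\rangle ,
$$

whose mean is $\mathbf 1[s>t]$. The summands are independent and have bounded subexponential norm. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) bounds the probability of a deviation above $\nu$ by $2\exp(-cr\nu^2/(n+1))$. Take $r=\lceil Cn^2/\nu^2\rceil$ and a union bound over $s,t$. ∎

Define the quantile levels $\tau_h=(k-h+\tfrac12)/k$.

**Lemma 11 (Sorting Criterion).** *Let $S=\{s_1<\dots<s_k\}\subseteq[n]$. Suppose that there are $\Delta_l\ge1$ such that, for all $l<n$,*

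$$
\left|\frac{\langle\mathbf v_{l+1}-\mathbf v_l,\mathbf w_S^h\rangle}{\Delta_l}
-\left(\frac{|\{i\in S:i>l\}|}k-\tau_h\right)\right|\le\frac1{4k}. \tag{7}
$$

*Then, for head $h$, the score of $s_h$ exceeds every other score in $[n]$ by at least $1/(4k)$.*

*Proof.* The expression in parentheses is at least $1/(2k)$ for $l<s_h$ and at most $-1/(2k)$ for $l\ge s_h$. The scores therefore rise until $s_h$ and then fall, by at least $1/(4k)$ per position. ∎

This gap also gives an explicit learning rate. If it holds over all of $[d]$ and $\varepsilon\le1/(10k)$, then $Z_S\ge k!/(2d^k)$, and after the update

$$
|f-y|\le4kd\exp\big(-\eta/(4d^k)\big).
$$

Both sorting constructions have this gap, with embedding norms polynomial in $d$ and $1/\varepsilon$.

## Appendix B. Complete Proof of Lemma 7

**The exact gradient.** Expanding the square gives $\mathcal L_S=1-2Z_S+Q$, where

$$
Z_S=\sum_{\pi:[k]\to S\text{ bijective}}\ \prod_h\gamma_{\pi(h)}^h,
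\qquad
Q=\sum_{\mathbf i\in\mathcal E_k}\prod_h\gamma_{i_{2h-1}}^h\gamma_{i_{2h}}^h .
$$

Here $\mathcal E_k\subseteq[d]^{2k}$ consists of the tuples in which every index occurs an even number of times.

Normalize the summands of each sum to a probability distribution. Define $P_i^h=\Pr[\pi(h)=i]$ and $q_j^h=\Pr[i_{2h}=j]$. Since $\nabla_{\boldsymbol\theta_h}\log\gamma_i^h=\mathbf v_i-\sum_j\gamma_j^h\mathbf v_j$, differentiation gives (1) with

$$
B_j^h=\gamma_j^h+\frac Q{Z_S}\,(q_j^h-\gamma_j^h). \tag{8}
$$

Exchanging the values $l,l'$ maps the bijections with $\pi(h)=l$ onto those with $\pi(h)=l'$. It changes the logarithm of each weight by at most $2\|\mathbf g_l-\mathbf g_{l'}\|_\infty$. This proves (2).

**Expansion of the signal.** Relative to the uniform distribution, a bijection has weight proportional to $1+X+O(k^2\varepsilon^2)$, where $X=\sum_h\zeta_{\pi(h)}^h$. Consequently,

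$$
P_i^h=1/k+\operatorname{Cov}(\mathbf 1[\pi(h)=i],X)+O(k\varepsilon^2),
$$

with covariance taken under the uniform distribution. The entries of a uniform permutation matrix have covariance $(I-J/k)\otimes(I-J/k)/(k-1)$, where $J$ is the all-ones matrix. This proves (3).

**Expansion of the background.** Take $\mathbf i$ uniform in $\mathcal E_k$. Its entries are exchangeable and individually uniform. Put

$$
p=\Pr[i_1=i_2],\qquad \beta=p-\frac{1-p}{d-1}.
$$

For any vector $z$ with sum zero, $\mathbb E[z_{i_2}\mid i_1=j]=\beta z_j$. Expanding the product of the $2k$ factors gives

$$
dq_j^h=1+\zeta_j^h+\beta\Big(2\sum_{h'}\zeta_j^{h'}-\zeta_j^h\Big)+O(k^2\varepsilon^2).
$$

Also $Q/Z_S=\Lambda(1+O(k\varepsilon))$, where $\Lambda=|\mathcal E_k|/(k!\,d^k)$. Counting pairings shows that, for $r\le k$,

$$
0.95\,(2r-1)!!\,d^r\le(2r-1)!!\,d(d-1)\cdots(d-r+1)\le|\mathcal E_r|\le(2r-1)!!\,d^r .
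$$

In particular, $\Lambda\le2^k$. Substitution into (8) proves (4) with $\lambda=\Lambda\beta$.

**The size of $\lambda$.** The index $i_1$ must be repeated, so $p\ge1/(2k-1)$ and $0.92p\le\beta\le p$. Moreover, $p=d|\mathcal E_{k-1}|/|\mathcal E_k|$. Hence

$$
0.87\,r_k\le\lambda\le r_k,\qquad r_k=\frac{(2k-3)!!}{k!}=\Theta(2^kk^{-3/2}).
$$

The values $r_2,\dots,r_6$ are $\frac12,\frac12,\frac58,\frac78,\frac{21}{16}$, and the sequence increases afterwards. Thus $|1-\lambda|\ge1/8$. ∎

## Appendix C. Complete Proof of Theorem 2(ii)

To satisfy (7), the background of head $h$ should act like mass $1-\tau_h$ at the first position and mass $\tau_h$ at the last. We imitate these two point masses by signed measures with entries $O(k^2/d)$. Equation (4) then lets us generate them from exponentially small deviations.

**Embeddings.** Set $\kappa=1/(100k)$, $\nu=\kappa^2$, $R=\kappa^{-2}$ and $D=4d/\kappa$. For $d\ge10^5k^2$, divide $[d]$ into consecutive blocks $I_0,\dots,I_{3R+1}$, each of size at least $d/(10R)$. Let $U_a$ be the uniform distribution on $I_a$.

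For $j\in I_a$, put $t_j=j+aD$ and $\mathbf u_j=\boldsymbol\phi_{t_j}$, using Lemma 10 with $T=t_d$. The dimension is $O(k^4\log^3d)$. With $\Delta_l=t_{l+1}-t_l$, summing unit increments gives

$$
\big|\langle\mathbf u_{l+1}-\mathbf u_l,\mathbf u_j\rangle/\Delta_l-\mathbf 1[j>l]\big|\le\nu .
$$

Define

$$
\mathbf p=\mathbf u_1-\mathbb E_{j\sim U_0}\mathbf u_j,
\qquad
\mathbf p'=\mathbf u_d-\mathbb E_{j\sim U_{3R+1}}\mathbf u_j .
$$

Up to sign, each is an average of sums of at most $d$ unit increments. Their inner products with any $\mathbf u_j$ therefore have magnitude at most $2d$.

For $1\le b\le R$, set $\mathbf v_j=\mathbf u_j+\kappa\mathbf p$ on $I_{3b-2}$ and $\mathbf v_j=\mathbf u_j+\kappa\mathbf p'$ on $I_{3b-1}$. Elsewhere set $\mathbf v_j=\mathbf u_j$.

Write $F_l(\mathbf z)=\langle\mathbf v_{l+1}-\mathbf v_l,\mathbf z\rangle/\Delta_l$. Within a block the increments are unchanged. Across a boundary, the modification changes $F_l(\mathbf u_j)$ by at most $4\kappa d/D=\nu$. Hence

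$$
|F_l(\mathbf u_j)-\mathbf 1[j>l]|\le2\nu. \tag{9}
$$

It follows that $|F_l(\mathbf p)|,|F_l(\mathbf p')|\le2$, and so

$$
|F_l(\mathbf v_j)-\mathbf 1[j>l]|\le3\kappa. \tag{10}
$$

**Imitating the endpoints.** Define

$$
\omega=\frac1{\kappa R}\sum_{b=1}^R(U_{3b-2}-U_{3b}),
\qquad
\omega'=\frac1{\kappa R}\sum_{b=1}^R(U_{3b-1}-U_{3b}).
$$

Both have total mass zero and $\ell_1$-norm $2/\kappa$. Their sums over any tail $\{j>l\}$ have magnitude at most $1/(\kappa R)=\kappa$, because complete triples of blocks cancel.

The signed measures $\sigma=U_0+\omega$ and $\sigma'=U_{3R+1}+\omega'$ have mass one and entries $O(k^2/d)$. By construction,

$$
\sum_j\sigma_j\mathbf v_j=\mathbf u_1+\sum_j\omega_j\mathbf u_j,
\qquad
\sum_j\sigma'_j\mathbf v_j=\mathbf u_d+\sum_j\omega'_j\mathbf u_j .
$$

Put $B^{*h}=(1-\tau_h)\sigma+\tau_h\sigma'$. Then (9) gives

$$
\Big|F_l\Big(\sum_jB_j^{*h}\mathbf v_j\Big)-\tau_h\Big|\le2\nu+\kappa+4\nu/\kappa\le6\kappa. \tag{11}
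$$

**Initialization.** Let $b_j^h=dB_j^{*h}-1$ and $\bar b_j=\frac1k\sum_hb_j^h$. Choose

$$
\zeta_j^h=\frac{b_j^h-\bar b_j}{1-\lambda}+\frac{\bar b_j}{1+(2k-1)\lambda}.
$$

These deviations sum to zero over $j$ and are constant on each block. Their largest magnitude is $\varepsilon=O(k^{7/2}2^{-k})$, which is at most $k^42^{-k}$ for large $k$. They make the right side of (4), without its remainder, equal to $dB_j^{*h}$. Thus, for every $S$,

$$
\|B^h-B^{*h}\|_1=O(k^92^{-k}),
\qquad
\sum_{i\in S}|P_i^h-1/k|=O(k\varepsilon). \tag{12}
$$

To realize these weights, append the $k$ coordinates $(\log(1+\zeta_j^h))_{h\in[k]}$ to $\mathbf v_j$. Let $\boldsymbol\theta_h$ be the unit vector along the $h$-th new coordinate. Since $\|B^h\|_1=O(k)$, the new coordinates contribute $O(k^2\varepsilon^2)$ to the error in (7).

By (10)–(12), the total error in (7) is at most $9\kappa+O(k^92^{-k})$. This is below $1/(4k)$ for $k\ge k_0$. Lemmas 11 and 8 complete the proof. ∎

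## Appendix D. Complete Proof of Theorem 4

We may decrease $\varepsilon$, so assume $\varepsilon\le ck^{-3}2^{-k}$. Put $n=d-2$ and apply Lemma 10 with $T=n$ and $\nu=1/(16k)$. Define

$$
\mathbf a=\frac d4\boldsymbol\phi_n-\frac12\sum_{j\le n}\boldsymbol\phi_j,
\qquad
\mathbf b=\frac d{2(1-\lambda)\varepsilon}\boldsymbol\phi_n .
$$

For a large number $M$, take

$$
\mathbf v_j=(\boldsymbol\phi_j,0,0)\quad(j\le n),\qquad
\mathbf v_{d-1}=(\mathbf a+\mathbf b,M,0),\qquad
\mathbf v_d=(\mathbf a-\mathbf b,0,M).
$$

Let $\delta_h=\tau_h-\frac12$, so that $\sum_h\delta_h=0$. The queries

$$
\boldsymbol\theta_h=M^{-1}\big(\mathbf 0,\ \log(1+\varepsilon\delta_h),\ \log(1-\varepsilon\delta_h)\big)
$$

give $\zeta_{d-1}^h=-\zeta_d^h=\varepsilon\delta_h$ and $\zeta_j^h=0$ elsewhere.

For $S\subseteq[n]$, (2) gives $P_i^h=1/k$. Without the remainder in (4), the first block of $\sum_jB_j^h\mathbf v_j$ is

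$$
\frac1d\Big(\sum_{j\le n}\boldsymbol\phi_j+2\mathbf a+2(1-\lambda)\varepsilon\delta_h\mathbf b\Big)=\tau_h\boldsymbol\phi_n .
$$

For $l<n$, we have $\frac1d\sum_j|\langle\mathbf v_{l+1}-\mathbf v_l,\mathbf v_j\rangle|=O(1/\varepsilon)$. With $\Delta_l=1$, the error in (7) is therefore at most

$$
2\nu+O(k^22^k\varepsilon)\le\frac1{4k}.
$$

So head $h$ prefers $s_h$ to every other position in $[n]$.

The score of a spare position $j$ is $-M^2B_j^h$ plus a term independent of $M$, and $B_j^h\ge1/(2d)$. The other scores do not depend on $M$. A sufficiently large $M$, polynomial in $d$ and $1/\varepsilon$, therefore puts both spare scores at least 1 below all others. Lemma 8 applies. ∎

## Appendix E. Complete Proof of Proposition 3

In both parts, $k$ and $d$ are fixed and $t>0$ tends to zero. There are finitely many supports, so one sufficiently small $t$ works for all of them and gives the required flatness.

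**Part (a).** Draw $a_1,\dots,a_r$ independently and uniformly from $[d-1]$. Set

$$
\mathbf v_j=r^{-1/2}\big(\cos(2\pi a_bj/d),\ \sin(2\pi a_bj/d)\big)_{b\le r}.
$$

These are unit vectors with sum zero. Each off-diagonal inner product is an average of $r$ independent bounded variables with mean $-1/(d-1)$. By Hoeffding's inequality and a union bound, some choice with $r=O(\log d)$ makes all of them at most $1/4$ in magnitude.

Take $\boldsymbol\theta_1=-\boldsymbol\theta_2=t\boldsymbol\xi$. Let $S=\{l,l'\}$ and $\mathbf u=\mathbf v_l-\mathbf v_{l'}$. At $t=0$, the scores in $S$ are at least $3/8$ and all others are at most $1/4$. By (3) and (4),

$$
\langle\mathbf u,\mathbf w_S^h\rangle
=(-1)^{h-1}t\left[\frac{\|\mathbf u\|^2}2\langle\boldsymbol\xi,\mathbf u\rangle
-\frac{1-\lambda}d\sum_j\langle\boldsymbol\xi,\mathbf v_j\rangle\langle\mathbf u,\mathbf v_j\rangle\right]+O(t^2).
$$

The bracket is a nonzero linear functional of $\boldsymbol\xi$. Indeed, at $\boldsymbol\xi=\mathbf u$ it is at least $9/8-1/4-25/(8d)>0$. Choose $\boldsymbol\xi$ outside the kernels of these finitely many functionals. The two heads then prefer different elements of every support, and Lemma 8 applies.

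**Part (b).** Choose embeddings with Gram matrix

$$
\langle\mathbf v_i,\mathbf v_j\rangle=\mathbf 1[i=j]-t|i-j| .
$$

It is positive definite for small $t$. The embeddings therefore form a basis of $\mathbb R^d$, and any initial logits can be realized.

Put $a_h=2h-k-1$ and

$$
\zeta_j^h=t\Big(\chi a_h\big(j-\tfrac{d+1}2\big)+\psi_j\Big),
\qquad\text{where}\qquad
\chi\Big(\frac1{k-1}+\frac{\lambda-1}d\Big)=\frac1k .
$$

Choose $\psi$ with sum zero so that $(1+(2k-1)\lambda)\psi_l-\sum_j|l-j|$ does not depend on $l$.

Positions outside $S$ have score $-1/d+O(t)$. A position $l\in S$ has score

$$
P_l^h-B_l^h-\frac tk\sum_{i\in S}|l-i|+\frac td\sum_j|l-j|+O(t^2),
$$

which tends to $1/k-1/d$. Substitute (3) and (4). Up to a term independent of $l$, the score becomes

$$
\frac tk\Big(a_hl-\sum_{i\in S}|l-i|\Big)+O(t^2).
$$

Between the $r$-th and $(r+1)$-st elements of $S$, the expression in parentheses has slope $2(h-r)-1$. Its unique maximum on $S$ is thus the $h$-th element. Lemma 8 applies. ∎

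## Appendix F. Complete Proof of Proposition 5

Take $S=[k]$, condition on the queries, and put $z_j^h=\langle\boldsymbol\theta_h,\mathbf v_j\rangle$ and $\bar{\mathbf v}=\frac1d\sum_j\mathbf v_j$. The spherical tail bound and Chebyshev's inequality give, with probability $1-o(1)$ and for every $h$,

$$
\max_j|z_j^h|\le C\sqrt{\log d/m},\qquad
\|\bar{\mathbf v}\|\le\frac2{\sqrt d},\qquad
\frac1d\sum_j|z_j^h|\le\frac2{\sqrt m}.
$$

On this event, $\zeta_j^h=z_j^h-\langle\boldsymbol\theta_h,\bar{\mathbf v}\rangle+O(\log d/m)$. Since $\log d/m=o(m^{-1/2})$ and $m\le d$, equation (4) gives

$$
\Big\|\sum_jB_j^h\mathbf v_j\Big\|\le C_k/\sqrt m .
$$

For a constant $A$, consider the further event that

- $|z_i^h|\le m^{-1/2}$ for all $h$ and all $i\in S$;
- $\langle\mathbf v_1,\mathbf v_2\rangle\ge Am^{-1/2}$;
- every other off-diagonal inner product within $S$ has magnitude at most $m^{-1/2}$.

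Its probability is bounded below in terms of $A$ and $k$. To see this, rotate the queries into the first $k$ coordinates and represent each $\mathbf v_i$ as a normalized Gaussian vector. After scaling by $\sqrt m$, those coordinates of $\mathbf v_1,\dots,\mathbf v_k$ and their pairwise inner products converge jointly to independent standard Gaussians.

When both events hold, (3) gives $|P_i^h-1/k|\le C_k/\sqrt m$. Hence, for every head,

$$
\langle\mathbf v_1-\mathbf v_3,\mathbf w_S^h\rangle\ge\Big(\frac A{2k}-C_k\Big)\frac1{\sqrt m},
$$

where $C_k$ does not depend on $A$. For large $A$, every head prefers position 1 to position 3. By Lemma 8, $S$ is missed. ∎

## Appendix G. Complete Proof of Proposition 6

We may assume that $|I|$ is large in terms of $k$. For $S\subseteq I$, the permanent $Z_S$ is constant and $P_i^h=1/k$. Thus

$$
\mathbf w_S^h=\frac1k\sum_{i\in S}\mathbf v_i-\mathbf b_h
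$$

for fixed vectors $\mathbf b_h$. By Lemma 8, the heads select distinct elements of $S$. If heads $h,h'$ select $l,l'$, then

$$
\langle\mathbf v_l-\mathbf v_{l'},\mathbf b_{h'}-\mathbf b_h\rangle>0. \tag{13}
$$

**Extracting an order.** Every real sequence of length $r$ has a monotone subsequence of length at least $\sqrt r$ (Erdős and Szekeres, 1935). Apply this once for each pair of heads. We obtain $|I|^{c_k}$ positions on which every sequence $l\mapsto\langle\mathbf v_l,\mathbf b_{h'}-\mathbf b_h\rangle$ is monotone.

By (13), the relative order of any two heads' selections is the same for all supports within these positions. Relabel the heads so that head $h$ selects the $h$-th element. Include the last $k-4$ positions in every support, and number the others $1,2,\dots$.

**Obtaining a bounded comparison matrix.** Use the pairs $\{2b-1,2b\}$ for $1\le b\le2n+1$, where $\log n\ge c_k\log|I|$. Fix an even $a$ and set $x_i=\langle\mathbf v_{2a}-\mathbf v_{2a-1},\mathbf v_i\rangle$.

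Complete the support with pair $a$ and two further positions $i,j$. Head $h$ prefers $2a$ to $2a-1$ exactly when $x_i+x_j>t_h$, where $t_h$ does not depend on $i,j$. If $r\in\{0,1,2\}$ of the positions $i,j$ precede pair $a$, then sorting requires

$$
t_{r+2}<x_i+x_j<t_{r+1}.
$$

In particular, $t_3<t_2$. Let $y_b$ be the image of $x_{2b-1}+x_{2b}$ under the affine map sending $t_3$ to $-1$ and $t_2$ to $1$. The three values of $r$ show that, whenever $b<a<b'$,

$$
y_b<-1,\qquad y_{b'}>1,\qquad |y_b+y_{b'}|<2 .
$$

The magnitudes $|y_b|$, for $b\ne a$, therefore exceed 1 and differ by less than 4. Dividing by their minimum puts them in $[1,5]$.

Collect these normalized values for even $a$ and odd $b$. They form an $n\times(n+1)$ matrix $Y$ with $\operatorname{sign}Y_{ab}=\operatorname{sign}(b-a)$. Each row is an affine function of $\mathbf v_{2b-1}+\mathbf v_{2b}$, so $\operatorname{rank}Y\le m+1$.

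**Bounding its rank.** Hilbert's inequality states that the matrix with entries $1/(b-a)$ for distinct integers $a,b$, and zero diagonal, has operator norm at most $\pi$ (Montgomery and Vaughan, 1974). Therefore

$$
cn\log n\le\sum_{a,b}\frac{Y_{ab}}{b-a}\le\pi\sqrt{m+1}\,\|Y\|_F\le5\pi(n+1)\sqrt{m+1}.
$$

This gives $m\ge c_k\log^2|I|$. ∎

## Appendix H. Related Work

**Learning Parities with Attention.** The closest work is Han and Ghoshdastidar (2025), who introduce the model and prove the XOR guarantee. Proposition 3(a) reuses their opposite queries. Kim and Suzuki (2025) learn general parities with chain-of-thought supervision and one-hot positions. Wang et al. (2024) use nearly orthogonal positional encodings to learn sparse token selection. Our lower bound ranges over all positional embeddings, and our constructions use only the final label.

**Expressivity and Head Specialization.** Hsu (2026), Hsu and Xu (2026), and Rajaraman et al. (2026) bound the attention resources needed to compute parity. Our obstruction concerns training, since distinct unit embeddings in the plane already let the present model approximate every $k$-parity. Sagitova et al. (2026) and Catteau et al. (2026) study head specialization in high-dimensional statistical models, through training dynamics and sample complexity respectively.

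**Origins of the Tools.** The trace bound in Section 4 goes back to Welch (1974); see also Alon (2009). The condition that separates relevant from irrelevant positions for XOR says that the embeddings form an acute set. Exponentially large acute sets were constructed by Erdős and Füredi (1983).

Lemma 11 is the optimality condition for a sample quantile (Koenker and Bassett, 1978). Lemma 10 compresses the classical Haar expansion of Brownian motion one level at a time. The exponents $\log^2$ and $\log^3$ are familiar from the approximate rank of the greater-than matrix (Alon et al., 2013; Kashin et al., 2018), and we claim no new bound for that matrix. The spare positions resemble the register tokens of Darcet et al. (2024), although here they serve to shape the first gradient.
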